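# The superquadratic cost of conditional path sampling from approximate marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel marginalization samples a conditioned Markov path of $N$ steps with the help of approximate transition densities over $2,4,8,\dots$ steps. In this paper each of these densities is assumed correct to within a fixed factor $\kappa>1$. Cost is measured by the number of density evaluations and midpoint draws needed to produce one path with total variation error $1/4$, in the worst case over finite state chains. The optimal cost, over all methods, is shown to be more than quadratic in $N$ for every $\kappa>1$. Its exponent is $2+\Theta((\kappa-1)^2)$ as $\kappa\to1$ and $2\log_2\kappa+O(1/\kappa)$ as $\kappa\to\infty$. The upper bounds come from two branching algorithms, and the lower bounds from two families of smoothing problems.

## 1. Introduction

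A conditioned Markov path of $N=2^L$ steps is easy to sample when its transition densities over $2,4,\dots,N$ steps are known. One draws the midpoint, then the two quarter points, and so on, for a total of $N-1$ draws. In practice the coarse densities are known only approximately, and their errors must be corrected.

In [1], Weare corrects them by running one Markov chain at each resolution and exchanging configurations between neighboring resolutions. This method, parallel marginalization, preserves the target distribution whatever the errors are. How the cost depends on the errors is not determined there. Suppose that every coarse transition density is within a factor $\kappa>1$ of the true one. The errors multiply along the path, and the swap rate can be exponentially small in $N$. The question studied here is how well *any* method can do with the same ingredients.

Let $Q(N,\kappa)$ be the least expected number of local operations with which a path can be sampled, in the worst case over finite state chains. The precise definition is in Section 2. Let $b_-(\kappa)$ and $b_+(\kappa)$ be the lower and upper limits of $Q(2^L,\kappa)^{1/L}$ as $L\to\infty$. They measure the factor by which the cost grows when the path length doubles. It will be shown that, for absolute constants $c,C>0$,

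$$4+c(\kappa-1)^2\le b_-(\kappa)\le b_+(\kappa)\le 4+C(\kappa-1)^2\qquad\text{for all }\kappa>1,\tag{1}$$

and that

$$1+\kappa^2\le b_-(\kappa)\le b_+(\kappa)\le(1+\kappa)^2\qquad\text{for all }\kappa\ge2.\tag{2}$$

The cost exponent $\log_2b_\pm$ is at most $1$ for exact marginals. By (1), it jumps strictly above $2$ as soon as any fixed error is allowed.

The closest earlier results concern methods that reveal variables one at a time and have an estimate of the total weight of all completions of a partial configuration. In [2], Sinclair and Jerrum show that a backtracking random walk corrects such estimates at a cost polynomial in their error. Rohatgi et al. [3] develop this method further. In [4], Golowich et al. show that sequential Monte Carlo with a final rejection step needs only $O(N^2\log N)$ work when the estimates are within a constant factor and the one step importance ratios are bounded. Their lower bound, of order $\log N/\log\log N$ particles, is for a restricted class of particle filters. Zhu and Lu [5] prove an exponential lower bound under the weaker assumption that the estimates are only locally consistent.

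A multiscale hierarchy does not supply estimates of this kind to within a constant factor. If the midpoints are revealed depth first, about $L$ approximate factors can be outstanding at once. The bound of [4] then gives the exponent $2+O(\log\kappa)$. By (1), the term of first order in $\kappa-1$ can be removed and the term of second order cannot. By (2), the exponent for large $\kappa$ is determined up to a vanishing additive error.

Several of the tools are borrowed. The algorithms use particle splitting [6] on a tree of subproblems, as in divide-and-conquer sequential Monte Carlo [7], followed by a rejection step like that of [4]. The first example is an AND–OR tree in the tradition of [8]. The second is a broadcast process on a tree [9]. It is analyzed by bounding the information gained per query, an idea used with the Hellinger distance in [10]. The main new step is Proposition 8, which shows that a weak correlation between two subtrees leaks information only at second order, even to an adaptive observer.

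The next section defines the problem and presents the two algorithms. Section 3 constructs the examples.

## 2. Branching with approximate marginals

Let $\mathcal X_0,\dots,\mathcal X_N$ be finite sets, with $\mathcal X_0$ and $\mathcal X_N$ single points. The target is

$$\pi_0(x)\propto\prod_{n=1}^N k_{[n-1,n]}\big(x(n-1),x(n)\big),\qquad x(n)\in\mathcal X_n,$$

where the factors are nonnegative and some path has positive weight. This form covers both bridge sampling and smoothing.

An interval $I=[j2^l,(j+1)2^l]$ has *level* $l$. Its halves are written $I_0$ and $I_1$. Define recursively

$$k_I(x,y)=\sum_z k_{I_0}(x,z)\,k_{I_1}(z,y).$$

A family of approximations $q_I$ is called *$\kappa$-accurate* if $q_I=k_I$ at level $0$ and

$$\kappa^{-1}q_I\le k_I\le\kappa\,q_I$$

at all other levels. The approximate marginal $\pi_l$ is proportional to the product of the $q_I$ of level $l$.

A *call* at $(I,x,y)$ returns $q_I(x,y)$. At levels $l\ge1$ it also returns

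$$\overline q_I(x,y)=\sum_zq_{I_0}(x,z)\,q_{I_1}(z,y)$$

and, if this is positive, a fresh midpoint $z$ drawn with probability

$$p(z)=q_{I_0}(x,z)\,q_{I_1}(z,y)/\overline q_I(x,y).$$

The ideal swap of [1] is built from exactly these operations.

Consider adaptive randomized procedures that know $N$, $\kappa$ and the sets $\mathcal X_n$. Require that on every $\kappa$-accurate family they return a path whose law is within $1/4$ of $\pi_0$ in total variation. Then $Q(N,\kappa)$ is the infimum, over such procedures, of the worst case expected number of calls.

Hoeffding's inequality [11] will be used in the following form. An average of $n$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by $t$ with probability at most $e^{-2nt^2/\ell^2}$.

First observe that accuracy in the above sense is not enough for parallel marginalization.

**Proposition 1.** *Let $\kappa>1$, $N\ge4$ and $t=\frac12\tanh\log\kappa$. There is a $\kappa$-accurate family, and a function of the path that is uniform on $\{\pm1\}$ under $\pi_0$, with the following property. Run parallel marginalization in equilibrium, with single site updates and any swap rule that preserves $\prod_l\pi_l$. The function changes only at swap attempts, and at each attempt with probability at most $2e^{-(N/2-1)t^2/2}$.*

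*Proof.* Let each interior state consist of a spin $s=\pm1$ and a label $\pm1$. Let the one step weight be $0$ between interior states with different labels, and $1$ otherwise. The label is then constant along the path, and single site updates cannot change it.

For levels $l\ge1$ put $q_I(x,y)=\kappa^{s(y)}k_I(x,y)$, with $s=0$ at time $N$. The $N/2-1$ spins at even interior times are independent, with mean $0$ under $\pi_0$ and mean $2t$ under $\pi_1$. If a swap between levels $0$ and $1$ is accepted, then either their average at level $0$ was at least $t$ before the swap, or their average at level $1$ is less than $t$ after it. Hoeffding's inequality bounds both probabilities. ∎

The remedy is to correct each interval separately. Call $v=(I,x,y)$ a *segment* if $k_I(x,y)>0$. Let $\mu_v$ be the true law of the path on $I$ given its ends, and put

$$u(v)=\frac{k_I(x,y)}{q_I(x,y)}\in[\kappa^{-1},\kappa],\qquad w(v)=\frac{\overline q_I(x,y)}{q_I(x,y)}.$$

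The number $u$ is unknown, while $w$ is available from one call. A midpoint $z\sim p$ splits $v$ into segments $v_0$ and $v_1$. With $u_i=u(v_i)$, the definitions give

$$u\,\mu_v=w\,\mathbf E\big[u_0u_1\,\mu_{v_0}\otimes\mu_{v_1}\big],\qquad u=w\,\mathbf E[u_0u_1].\tag{3}$$

Here $\otimes$ denotes joining independent paths at $z$.

A random list of paths is *unbiased* for $v$ if the expected number of appearances of each path equals $u(v)$ times its probability under $\mu_v$.

**Proposition 2.** *Suppose that an unbiased list has length $n$, and that $\mathbf E(n-H)_+\le\delta u$ for some $H>0$ and $\delta\le1/2$. Then $\mu_v$ can be sampled with total variation error $\delta$, at an expected cost at most $2H/u$ times that of one list.*

*Proof.* Generate independent lists, accepting each with probability $\min\{1,n/H\}$. Return a uniformly chosen member of the first accepted list.

In one round each member is returned with probability at most $1/H$, so the measure of the returned path is at most $u\mu_v/H$. Its total mass is $\mathbf E\min\{n,H\}/H\ge(1-\delta)u/H$. The output law is therefore at most $\mu_v/(1-\delta)$, which gives the error bound. The cost bound follows from Wald's identity. ∎

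In both algorithms below, every recursive run uses fresh randomness.

**Algorithm 1 (Branching at the midpoint).** *At level $0$ return the single path $(x,y)$. At any higher level proceed as follows.*

1. *Draw a Poisson number, with mean $w(v)$, of independent midpoints from $p$.*
2. *For each midpoint, run the algorithm on $v_0$.*
3. *For each path returned in step 2, run the algorithm on the corresponding $v_1$, and join that path to every path this run returns.*
4. *Return all the joined paths.*

**Proposition 3.** *For every $\kappa>1$ and $\delta\le1/2$, Algorithm 1 yields a sample of $\pi_0$ with total variation error $\delta$ in $O\big((1+\kappa)^{2L}\log(2/\delta)\big)$ expected calls.*

*Proof.* The list is unbiased by (3) and induction. The expected number $T(v)$ of runs, counting the run on $v$, satisfies

$$T(v)=1+w\,\mathbf E\big[T(v_0)+u_0T(v_1)\big].$$

By (3), $w\mathbf Eu_0\le\kappa u$. Also $1\le\kappa u$. Hence $T(v)\le t_lu(v)$ at level $l$, where $t_0=1$ and $t_l=\kappa+(1+\kappa)t_{l-1}$. Thus $t_l<2(1+\kappa)^l$. The number of calls is at most twice the number of runs.

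Let $G_v(s)=\mathbf E(1+s)^n-1$. By construction,

$$G_v(s)=\exp\big\{w\,\mathbf E\,G_{v_0}(G_{v_1}(s))\big\}-1.$$

With $\phi_l=(1+\kappa)^l-1$, the claim is that

$$G_v(s)\le\frac{us}{1-\phi_ls}\qquad\text{for }0\le s<1/\phi_l.$$

This is an equality at level $0$. If it holds at level $l-1$, then

$$G_{v_0}(G_{v_1}(s))\le\frac{u_0u_1s}{1-(1+u_1)\phi_{l-1}s}\le\frac{u_0u_1s}{1-(1+\kappa)\phi_{l-1}s}.$$

The claim at level $l$ now follows from (3), the inequality $e^x-1\le x/(1-x)$ for $0\le x<1$, and the identity $\phi_l=(1+\kappa)\phi_{l-1}+\kappa$.

At level $L$ take $s=1/(2\phi_L)$. For an integer $H\ge0$,

$$s(n-H)_+\le(1+s)^{-H}\big((1+s)^n-1\big).$$

Therefore $\mathbf E(n-H)_+\le2u(1+s)^{-H}$, and Proposition 2 applies with $H=\lceil4\phi_L\log(2/\delta)\rceil$. ∎

### 2.1. Cancellation of first order errors

For $\kappa$ near $1$, the bound $(1+\kappa)^2$ exceeds $4$ by a term of order $\kappa-1$. This term disappears if the two halves are treated symmetrically and the branching takes place between them.

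**Algorithm 2 (Branching between the halves).** *At level $0$ return the single path $(x,y)$. At any higher level proceed as follows.*

1. *Draw one midpoint from $p$, and an independent uniform index $i\in\{0,1\}$.*
2. *Run the algorithm on $v_i$.*
3. *For each path returned, run the algorithm on $v_{1-i}$ an independent Poisson number of times, with mean $w(v)$. Join that path to every path these runs return.*
4. *Return all the joined paths.*

**Proposition 4.** *There is an absolute constant $C$ such that, for $1<\kappa\le2$ and $\delta\le1/2$, Algorithm 2 yields a sample of $\pi_0$ with total variation error $\delta$ in $O\big(\delta^{-1}(4+C(\kappa-1)^2)^L\big)$ expected calls.*

*Proof.* The list is again unbiased by (3), and each run makes at most one call. Let $T(v)$ be the expected number of runs, and let $F(v)=\mathbf E\,n(n-1)$.

Given the midpoint and $i$, the number of paths joined to one path in step 3 has mean $wu_{1-i}$ and second factorial moment $wF(v_{1-i})+(wu_{1-i})^2$. Averaging over $i$, and using $w\le\kappa^3$, gives

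$$T(v)=1+\frac12\sum_i\mathbf E\big[(1+wu_{1-i})\,T(v_i)\big],$$

$$F(v)\le\kappa^9+\frac12\sum_i\mathbf E\big[wu_{1-i}(1+wu_{1-i})\,F(v_i)\big].$$

Let $t_l$ and $f_l$ be the maxima of $T/u^{1/2}$ and $F/u^{3/2}$ over segments of level $l$. Put

$$Y=wu_0u_1/u,\qquad r_i=(u_i/u)^{1/2},$$

so that $wu_{1-i}=Y/r_i^2$. The recursions become

$$\frac{T(v)}{u^{1/2}}\le O(1)+\frac{t_{l-1}}2\sum_i\mathbf E\Big[r_i+\frac Y{r_i}\Big],\qquad
\frac{F(v)}{u^{3/2}}\le O(1)+\frac{f_{l-1}}2\sum_i\mathbf E\Big[Yr_i+\frac{Y^2}{r_i}\Big].$$

Here $r_i\in[\kappa^{-1},\kappa]$ and $Y\in[\kappa^{-4},\kappa^4]$. At $r_i=Y=1$ both bracketed functions equal $2$ and have zero derivative in $r_i$. Their terms linear in $Y-1$ have expectation zero, because $\mathbf EY=1$ by (3).

By Taylor's theorem each expectation is therefore at most $A=2+C_1(\kappa-1)^2$, with $C_1$ absolute. It follows that $t_L$ and $f_L$ are $O(A^L)$. Since $(n-H)_+\le n^2/(4H)$, Proposition 2 applies with $H=O(A^L/\delta)$. The total cost is $O(A^{2L}/\delta)$. ∎

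As in [1], the sums $\overline q_I$ can be avoided when a good reference density $p'$ is available. Suppose that $q_{I_0}q_{I_1}/(q_Ip')$ has a known bound independent of $N$. The midpoints and Poisson variables can then be obtained by thinning samples from $p'$, and the exponents are unchanged.

## 3. Examples

Both examples encode a tree in the states of the path. Fix positive integers $m_1=1,m_2,\dots,m_L$.

A *node* of level $l$ is a pair $(I,\sigma)$, where $I$ has level $l$ and $\sigma=(z_L,\dots,z_{l+1})$ is a word with $1\le z_j\le m_j$. Nodes of level $1$ are *leaves*. A node $v$ of level $l\ge2$ has $m_l$ pairs of children,

$$v_{z,0}=(I_0,\sigma z),\qquad v_{z,1}=(I_1,\sigma z).$$

Give each leaf a value $U>0$. Define $Z=U$ on the leaves and

$$Z(v)=\sum_{z=1}^{m_l}Z(v_{z,0})\,Z(v_{z,1})\tag{4}$$

at the other nodes.

The states at the midpoint of an interval of level $l$ are the words $(z_L,\dots,z_l)$. The state at times $0$ and $N$ is the empty word. Since $m_1=1$, the states at odd times correspond to the leaves. Call two words *compatible* if one is a prefix of the other. Set $k_{[n-1,n]}(x,y)=0$ for incompatible words. For compatible words set it equal to $U(y)$ when $n$ is odd and to $1$ when $n$ is even.

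At the ends of an interval $I$ of level $l\ge1$, the longer word $\sigma$ has length $L-l$. A midpoint word is compatible with both ends exactly when the ends are compatible and it has the form $\sigma z$. By induction,

$$k_I(x,y)=Z(I,\sigma)\,\mathbf 1\{x,y\text{ compatible}\}.$$

The approximations will be

$$q_I(x,y)=g_l\,\mathbf 1\{x,y\text{ compatible}\},\qquad l\ge1,$$

with constants $g_l$ that do not depend on $U$. A call of level at least $2$ then reveals nothing about $U$, and any other call reveals at most one leaf value. It is therefore enough to count the leaves that a procedure reads.

The number of compatible successors of a state depends only on the time. Each example is thus a smoothing problem for a known Markov chain, with observation likelihood $U$ at the odd times.

### 3.1. Large errors

**Proposition 5.** *For $\kappa\ge2$ and $L\ge2$, $\;Q(2^L,\kappa)\ge\frac1{10}(1+\kappa^2)^{L-2}$.*

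*Proof.* Take a rational $R\in[4,\kappa^2]$ and an integer $m$ for which $m/(R+1)$ is an integer. Let $m_L=2$, and let $m_l=m$ for $2\le l<L$.

Every node below the root is either *low* or *high*. All children of a low node are low. At a high node, a uniformly random set of $m/(R+1)$ pairs have both members high, and the other children are low. Low leaves have value $1$ and high leaves have value $R$.

Since $1+(R^2-1)/(R+1)=R$, equation (4) shows that at every level a high node has exactly $R$ times the value of a low node.

At the root let the second pair have one high and one low member. Compare two inputs, in which the members of the first pair are both low or both high. The two root values are again in the ratio $R$. Taking $g_l$ to be the geometric mean of the two values at level $l$ makes both inputs $\kappa$-accurate.

Under $\pi_0$, the first pair is selected at time $N/2$ with probability $1/(1+R)\le1/5$ in the low case, and $R/(1+R)\ge4/5$ in the high case. The two output laws of a valid procedure must therefore differ by at least $3/5-1/2=1/10$.

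Run the procedure on both inputs with the same randomness and the same second pair of subtrees. The runs agree unless the low run reads a leaf under the first pair that is high in the other input. Each such leaf is high with probability $(R+1)^{-(L-2)}$, independently of the low run. The low run must therefore read at least $(R+1)^{L-2}/10$ leaves on average. Now let $R\to\kappa^2$. ∎

### 3.2. Small errors

Suppose that each child inherits a fraction $\lambda$ of the logarithmic error of its parent. The children's errors add, so (4) suggests $\lambda=1/2$. Information about the parent then falls by the factor $\lambda^2=1/4$ at each level, and the cost is quadratic.

To go further, part of the parent's error will be stored in the *correlation* between its children. This permits $\lambda<1/2$. The gain is of first order in the correlation, and it must be shown that the information leaked is of second order.

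Consider finitely many leaves, each with two possible values. Let $P_a$, $a\in[-1,1]$, be a smooth family of strictly positive laws for these values. A *strategy* is a deterministic rule that reads distinct leaves adaptively and then stops. Its *transcript* $\tau$ lists the $|\tau|$ leaves read and their values. The probability of a transcript is $P_a[\tau]$, the probability that the listed leaves have the listed values.

Say that the family has *rate* $\alpha$ if, for every strategy and every $a$,

$$\mathbf E_a\big(\partial_a\log P_a[\tau]\big)^2\le\alpha\,\mathbf E_a|\tau|.$$

The derivative on the left is called the *score*.

**Proposition 6.** *Suppose that the leaves form independent groups, and that group $i$ has law $P^i_{a_i}$ from a family of rate $\alpha$. Let $\tau_i$ be the part of the transcript in group $i$, and let $S_i=\partial_{a_i}\log P^i_{a_i}[\tau_i]$. Then*

$$\mathbf ES_i=0,\qquad\mathbf ES_i^2\le\alpha\,\mathbf E|\tau_i|,\qquad\mathbf ES_iS_j=0\quad(i\ne j).$$

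*In particular, if each $a_i$ is an affine function of $a$ with slope at most $1$ in absolute value, then the product family has rate $\alpha$.*

*Proof.* Once all values outside group $i$ are fixed, the strategy becomes a strategy for group $i$. This gives the first two statements.

For the third, factor $P^i_{a_i}[\tau_i]$ into the conditional probabilities of the successive answers. This writes $S_i$ as a sum over the steps that read group $i$. Each term has conditional mean zero given all earlier steps, and no step contributes to two groups. Hence the $S_i$ are orthogonal. The last assertion follows by summing over $i$. ∎

**Proposition 7.** *If $P_a$ has rate $\alpha\le1$, then for every strategy and all $a,a'$,*

$$\sum_\tau\Big(\sqrt{P_a[\tau]}-\sqrt{P_{a'}[\tau]}\Big)^2\le35\,\alpha\,\mathbf E_a|\tau|.$$

*Proof.* Stop the strategy after at most $n=\lceil1/\alpha\rceil$ readings. Let $e(a)$ be the expected length of the stopped transcript. Its derivative is the expectation of the length times the score. By the Cauchy–Schwarz inequality,

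$$|e'|\le(ne\cdot\alpha e)^{1/2}\le\sqrt2\,e.$$

Thus $e\le17e(a)$ throughout $[-1,1]$.

The vector of square roots of the stopped transcript probabilities has Euclidean speed at most $\frac12(\alpha e)^{1/2}$. The sum for the stopped strategy is therefore at most $17\alpha e(a)$. This bounds the contribution of the original transcripts of length less than $n$. By Markov's inequality, the others contribute at most

$$P_a(|\tau|\ge n)+P_{a'}(|\tau|\ge n)\le18\alpha e(a).$$

Finally, $e(a)\le\mathbf E_a|\tau|$. ∎

**Proposition 8.** *There is an absolute constant $K\ge1$ with the following property. Let $P_a$ have rate $\alpha\le1$, and let $0\le\lambda\le1/2$. Let $\rho$ be smooth on $[-1,1]$, with $|\rho|\le1/2$ and $|\rho'|\le\gamma$. For $\xi\in\{\pm1\}^2$ put $\nu_a(\xi)=\frac14(1+\rho(a)\xi_0\xi_1)$. Then the family*

$$M_a=\sum_\xi\nu_a(\xi)\;P_{\lambda a+\xi_0/2}\otimes P_{\lambda a+\xi_1/2}$$

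*has rate $(\lambda^2+K\gamma^2)\alpha$.*

*Proof.* Fix $a$ and a strategy, and work with the joint law of $(\xi,\tau)$. Let $S=S_0+S_1$ be the sum of the scores of the two factors, evaluated at $\lambda a+\xi_i/2$. By Proposition 6,

$$\mathbf E[S\mid\xi]=0,\qquad\mathbf ES^2\le\alpha\,\mathbf E|\tau|.\tag{5}$$

Put $B=\xi_0\xi_1/(1+\rho\xi_0\xi_1)$, so that $|B|\le2$ and $\mathbf EB=0$. The score of $M_a$ is

$$\Sigma=\mathbf E[\lambda S+\rho'B\mid\tau].$$

Let $V=\operatorname{Var}(S\mid\tau)$. Since $\mathbf E[SB]=0$ by (5), expanding the square gives

$$\mathbf E\Sigma^2=\lambda^2\mathbf ES^2-\lambda^2\mathbf EV-2\lambda\rho'\,\mathbf E\operatorname{Cov}(S,B\mid\tau)+\rho'^2\,\mathbf E\big(\mathbf E[B\mid\tau]\big)^2.\tag{6}$$

The third term will be absorbed by the second. Measure what has been learned about $\xi$ by

$$D=\max_\xi\big|\mathbf P(\xi\mid\tau)-\nu_a(\xi)\big|.$$

Then $|\mathbf E[B\mid\tau]|\le8D$. The key estimate is that, for an absolute constant $C_2$,

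$$|\operatorname{Cov}(S,B\mid\tau)|\le C_2D\sqrt V.\tag{7}$$

If $D>1/16$, this follows from the Cauchy–Schwarz inequality, since $2\sqrt V\le32D\sqrt V$.

Suppose that $D\le1/16$. Given $\tau$, the score $S_i$ depends only on $\xi_i$. Hence $S=h+h_0\xi_0+h_1\xi_1$, with coefficients determined by $\tau$. Because $\nu_a\ge1/8$, all four conditional probabilities are at least $1/16$. Consequently

$$V\ge(h_0^2+h_1^2)/4.$$

Under $\nu_a$ the covariance of $\xi_i$ and $B$ is zero, by the symmetry $\xi\mapsto-\xi$. This covariance is a polynomial with bounded coefficients in the four probabilities, so $\operatorname{Cov}(\xi_i,B\mid\tau)=O(D)$. This proves (7).

Since $-\lambda^2V+2\lambda\gamma C_2D\sqrt V\le C_2^2\gamma^2D^2$, equations (5)–(7) give

$$\mathbf E\Sigma^2\le\lambda^2\alpha\,\mathbf E|\tau|+(C_2^2+64)\gamma^2\,\mathbf ED^2.\tag{8}$$

It remains to bound $\mathbf ED^2$. Write $P^\xi$ for the probability of $\tau$ given $\xi$, and $M$ for $M_a[\tau]$. Note that $P^\xi\le8M$. Bayes' rule and Jensen's inequality give

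$$\begin{aligned}
\mathbf ED^2&\le\sum_{\xi,\tau}\nu_a(\xi)\frac{(P^\xi-M)^2}{M}
\le\sum_{\xi,\xi',\tau}\nu_a(\xi)\nu_a(\xi')\frac{(P^\xi-P^{\xi'})^2}M\\
&\le32\sum_{\xi,\xi'}\nu_a(\xi)\nu_a(\xi')\sum_\tau\Big(\sqrt{P^\xi}-\sqrt{P^{\xi'}}\Big)^2.
\end{aligned}$$

The product laws for $\xi$ and $\xi'$ are joined by an affine path of parameters, which has rate $\alpha$ by Proposition 6. By Proposition 7, the inner sum is at most $35\alpha\,\mathbf E[|\tau|\mid\xi]$. Thus $\mathbf ED^2\le1120\,\alpha\,\mathbf E|\tau|$, and (8) completes the proof. ∎

The example can now be constructed.

**Proposition 9.** *There is an absolute constant $c>0$ such that, for each $1<\kappa\le2$, some $c_\kappa>0$ and all large $L$,*

$$Q(2^L,\kappa)\ge c_\kappa\big(4+c(\kappa-1)^2\big)^L.$$

*The examples use states of $O(L^2)$ bits.*

*Proof.* Put $\beta=(\log\kappa)/10$ and $\theta=1/(200K)$. Define

$$\lambda=\frac{1-\theta\beta^2}2,\qquad\rho(a)=\frac{e^{\theta\beta^3a}-1}{\tanh^2(\beta/2)}.$$

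Both $|\rho|$ and $|\rho'|$ are at most $\gamma=5\theta\beta<1/2$. Moreover,

$$\eta:=\lambda^2+K\gamma^2\le\frac{1-\theta\beta^2}4+\frac{\theta\beta^2}8,\qquad\text{so}\qquad\eta^{-1}\ge4+2\theta\beta^2.\tag{9}$$

If $\xi\sim\nu_a$ and $a_i=\lambda a+\xi_i/2$, then the choice of $\rho$ gives

$$\mathbf E\,e^{\beta(a_0+a_1)}=e^{2\lambda\beta a}\Big(\cosh^2\tfrac\beta2+\rho(a)\sinh^2\tfrac\beta2\Big)=e^{\beta a}\cosh^2\tfrac\beta2.\tag{10}$$

*The tree.* Fix $j$ with $2^j\ge4/\beta^2$, and put $d=L-j$. Let $m_l=1$ for $l>d$, let $m_d=2$, and let $m_l=m=N^4$ for $2\le l<d$. Every word then has $O(L^2)$ bits.

Each node $v$ below level $d$ receives a hidden type $a(v)\in[-1,1]$. The law of the types and leaf values depends on one parameter $a_*\in[-1,1]$, as follows.

- At each of the $2^j$ nodes of level $d$, the first pair of children has types $(a_*,a_*)$ and the second has types $(-a_*,-a_*)$.
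- At a node of type $a$ and level at least $2$, each pair of children independently receives the types $\lambda a+\xi_i/2$, with $\xi\sim\nu_a$.
- A leaf of type $a$ independently receives a value $U\in\{e^{-2\beta},e^{2\beta}\}$ with mean $e^{\beta a}$.

*The rate.* A leaf takes its larger value with probability $(e^{\beta a}-e^{-2\beta})/(2\sinh2\beta)$. This probability lies in $[1/6,5/6]$, and its derivative is at most $1/3$. A single leaf therefore has rate $1$.

By Propositions 8 and 6 and induction, the leaves under a node of level $l<d$ have rate $\eta^{l-1}$ as a function of its type. By Proposition 6 again, the whole tree has rate $\eta^{d-2}$ as a function of $a_*$.

*Accuracy.* Let $a_*=\pm1$. Put $W=U$ at the leaves and $W(v)=e^{\beta a(v)}$ at the other nodes below level $d$. Given the type of such a node, the $m$ products $W(v_{z,0})W(v_{z,1})$ are independent and lie in $[e^{-4\beta},e^{4\beta}]$. By (10), their mean is $W(v)\cosh^2(\beta/2)$.

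By Hoeffding's inequality, their average has relative error at most $N^{-4/3}$, except with probability $e^{-\Omega(N^{4/3})}$. There are $e^{O(L^2)}$ nodes. With probability $1-o(1)$ as $L\to\infty$, the error bound therefore holds at all of them.

Set $g_1=1$ and $g_l=m\cosh^2(\beta/2)\,g_{l-1}^2$ for $2\le l<d$. Let $\epsilon_l$ be the maximum of $|\log(Z/(g_lW))|$ at level $l$. On the event just described, (4) gives

$$\epsilon_1=0,\qquad\epsilon_l\le2\epsilon_{l-1}+2N^{-4/3}.$$

Hence $\epsilon_l\le2N^{-1/3}$.

Finally set $g_d=2\cosh(2\beta)g_{d-1}^2$, and $g_l=g_{l-1}^2$ for $l>d$. At these levels $Z=(1+o(1))g_l$ for either sign of $a_*$. At every level, then,

$$|\log(Z/g_l)|\le2\beta+o(1)<\log\kappa.$$

So the family is $\kappa$-accurate with probability $1-o(1)$.

*A sample reveals the sign.* On the same event, the choices made under $\pi_0$ at the $2^j$ nodes of level $d$ are independent. Each selects the first pair with probability $\frac12(1+a_*\tanh2\beta)+o(1)$. By Hoeffding's inequality and the choice of $j$, their majority identifies $a_*$ with probability at least $0.99$.

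Take a valid procedure with worst case expected cost $Q$, and stop it after $20Q$ calls. For large $L$ its output identifies $a_*$ with probability at least

$$0.99-\tfrac14-\tfrac1{20}-o(1)>\tfrac23.$$

Fix all randomness other than that of the tree so that the success probability, averaged over the two signs, is still at least $2/3$. This gives a strategy that reads at most $20Q$ leaves, and whose transcript laws at $a_*=\pm1$ are at least $1/3$ apart in total variation.

The sum in Proposition 7 is at least the square of the total variation distance. Therefore

$$\tfrac19\le35\,\eta^{d-2}\cdot20Q.$$

Since $j$ depends only on $\kappa$ and $\beta\ge(\kappa-1)/20$, the result follows from (9). ∎

Propositions 3 and 5 prove (2). Propositions 4 and 9 prove (1) for $\kappa\le2$. For $\kappa\ge2$, (1) follows from (2), because $1+\kappa^2\ge4+(\kappa-1)^2$ and $(1+\kappa)^2\le9(\kappa-1)^2$.

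## 4. Conclusion

A fixed relative error in the coarse transition densities can make parallel marginalization exponentially slow. Two branching algorithms correct the same error at polynomial cost. In the worst case no method that uses these densities through local calls can reach quadratic cost. The excess over the exponent $2$ is of order $(\kappa-1)^2$ for small errors, and the exponent is $2\log_2\kappa+O(1/\kappa)$ for large ones.

The constants in (1) do not match, and it has not been shown that $b_-=b_+$. The lower bounds use state spaces that grow with $N$, and they do not apply to a fixed one dimensional diffusion such as the one tested in [1]. They show that any guarantee of nearly linear cost must rest on more than a fixed pointwise accuracy of the coarse transition densities.
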